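\documentclass[11pt]{article}
\usepackage{times}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\PAR}{\textup{PARITY}}

\begin{document}

\title{Fixed-Parameter Intractability of Random Instances of Weighted CNF
Satisfiability, Assuming Sparse Noisy Parities Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a W[1]-complete problem stays intractable on typical instances
whose clauses or edges are chosen independently. Our main model is the weighted
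2-CNF encoding of a random binary constraint satisfaction problem with a fixed
constraint graph $H$.

Assume that sparse parities with constant noise cannot be learned in polynomial
time with an exponent independent of the sparsity and the noise rate. This
holds unless $k$-juntas can be learned with an exponent independent of $k$. We
show that at the satisfiability threshold, for unbalanced complete bipartite
$H$, no fixed-parameter algorithm beats the constant answer ``satisfiable'' by a
constant margin, even with two-sided error. Under the same assumption, for every
irrational $\alpha\in(0,1)$, no algorithm that is fixed-parameter in $H$ detects
with high probability a planted copy of $H$ in $G(n,n^{-\alpha})$ for all graphs
$H$ with $v(H)<\alpha e(H)$. Under the stronger assumption that the learning
exponent grows linearly with the sparsity at every constant noise rate, no
fixed-parameter algorithm refutes Gao's random weighted $d$-CNF formulas with at
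least $d'$ negated literals per clause, $2\le d'<d$, at any constant factor
above the first-moment density.
\end{abstract}

\section{Introduction}

The distinction between fixed-parameter tractable and W[1]-hard problems
\cite{DF} concerns worst-case inputs. For NP-complete problems, random instances
near a threshold are a standard source of inputs that appear hard. For
W[1]-complete problems, natural random instances have repeatedly turned out to
be easy. Gao \cite{Gao} gave a fixed-parameter algorithm for a random model of
weighted $d$-CNF satisfiability (WEIGHTED $d$-SAT), and raised the challenge of
finding a natural distribution whose typical instances are hard. Fountoulakis,
Friedrich and Hermelin \cite{FFH} showed that $k$-CLIQUE is fixed-parameter
tractable on average on $G(n,p)$ for essentially every $p(n)$ that does not
depend on $k$.

Several kinds of evidence for hardness are known. Subgraph detection at the
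threshold is hard for bounded-depth circuits \cite{Ros08,LRR}, and clique
detection is hard for monotone circuits \cite{Ros14}. Counting cliques in random
graphs is hard under worst-case assumptions \cite{BBB}. Average-case
completeness is known for specially encoded distributions \cite{Mul,FFH}.
First-order model checking is conditionally hard on random graphs whose vertices
are labelled by an adversary \cite{DR}. There are also conditional lower bounds
for random $k$-SUM \cite{BSV}, and reductions from planted clique to problems in
which the planted set grows with $n$ \cite{BBH}. We know of no earlier reduction
from a standard problem of learning theory or cryptography to deciding whether
a random graph with independent edges contains a subgraph of constant size.

In this paper we give such reductions. Let $H$ be a graph with $v(H)=k$ vertices
and $e(H)$ edges. The random 2-CNF formula $\F(H,n,p)$ has a group of $n$
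variables for each vertex of $H$, and at most one variable of a group may be
TRUE. Two variables in adjacent groups are allowed to be TRUE together with
probability $p$, independently for all such pairs. A \emph{solution} is a
satisfying assignment of weight $k$.

We reduce from the following learning problem. In $\PAR(a,\eta)$ there is an
unknown set $S\subseteq[n]$ of size $a$. The learner may draw independent
examples $(x,\sum_{u\in S}x_u+\xi \bmod 2)$, where $x\in\{0,1\}^n$ is uniform
and the independent noise bit $\xi$ equals $1$ with probability $\eta<1/2$. It
\emph{solves} the problem at size $n$ if, for every $S$, it outputs $S$ with
probability at least $2/3$.

\begin{hypothesis}\label{h-weak}
For every $\gamma$ there are $a\ge2$ and $0<\eta<1/2$ such that no
$O(n^\gamma)$-time algorithm solves $\PAR(a,\eta)$ for all large $n$.
\end{hypothesis}

All known algorithms take time $n^{\Omega(a)}$ \cite{GRV,Val}. Feldman, Gopalan,
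Khot and Ponnuswami \cite{FGKP} reduce learning $k$-juntas under the uniform
distribution to learning parities of at most $k$ variables, with a noise rate
bounded away from $1/2$ in terms of $k$. So if Hypothesis~\ref{h-weak} fails,
then $k$-juntas can be learned in polynomial time with one exponent for all $k$.

Our main result says that, at the threshold, doing better than a constant answer
is as hard as learning noisy parities.

\begin{theorem}\label{th-main}
Let $a\ge2$, $0<\eta<1/2$ and $b\ge a^2/\log_2(2-2\eta)$. The formula
$\F(K_{a,b},n,n^{-1/a-1/b})$ has a solution with probability $1-1/\ee+o(1)$.
Suppose that for some $\varepsilon>0$ and $\gamma\ge3$, and for all large $n$,
an $O(n^\gamma)$-time algorithm
\begin{enumerate}
\item decides whether there is a solution correctly with probability at least
$1-1/\ee+\varepsilon$, or
\item finds a solution with probability at least $\varepsilon$.
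\end{enumerate}
Then $\PAR(a,\eta)$ can be solved in time $O(n^{\gamma+2})$ for all large $n$.
Hence, under Hypothesis~\ref{h-weak}, no fixed-parameter algorithm achieves
either guarantee for all $K_{a,b}$, even with $\varepsilon$ depending on $a$
and $b$.
\end{theorem}

The density in Theorem~\ref{th-main} depends on the parameter. Our second result
fixes the density, and it applies also to the ordinary random graph. If
$v(H)<\alpha e(H)$, then with high probability $G(n,n^{-\alpha})$ has no copy of
$H$, so exhaustive search can tell whether one copy has been planted at random.
An algorithm \emph{detects} the planted copy if it accepts with probability
$o(1)$ without the copy and $1-o(1)$ with it.

\begin{theorem}\label{th-fixed}
Let $\alpha\in(0,1)$ be irrational. Suppose there is a $\gamma$ such that, for
every graph $H$ with $v(H)<\alpha e(H)$, some $O(n^\gamma)$-time algorithm
detects a planted copy of $H$ in $G(n,n^{-\alpha})$, or detects a planted
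solution in $\F(H,n,n^{-\alpha})$. Then:
\begin{enumerate}
\item There is a $\gamma'$ such that, for every $\beta\in(0,1)$ and every $H$
with $v(H)<\beta e(H)$, an $O(n^{\gamma'})$-time test distinguishes
$\F(H,n,n^{-\beta})$ from its planted version with advantage bounded away from
zero.
\item Hypothesis~\ref{h-weak} is false.
\end{enumerate}
\end{theorem}

Gao's algorithm never gives a wrong answer, and it gives up with probability
$o(1)$. Any algorithm with these two properties yields a detector, which accepts
unless the answer is ``no''. Under Hypothesis~\ref{h-weak}, therefore, subgraph
isomorphism parameterized by the pattern has no fixed-parameter algorithm of
this kind on $G(n,n^{-\alpha})$, for any irrational $\alpha\in(0,1)$. For
$\alpha\ge1$ it has one \cite{Gro}.

In Appendix A we use a stronger hypothesis to find hard instances in Gao's own
model, when every clause has at least two negated literals. Section 2 defines
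the models and restates parity learning as a testing problem. Section 3 proves
Theorem~\ref{th-main}, and Section 4 proves Theorem~\ref{th-fixed}. Section 5
discusses the cases that remain open.

\section{Preliminaries and Random Models}

An instance of WEIGHTED $d$-SAT is a $d$-CNF formula together with a parameter
$k$. It asks for a satisfying assignment with exactly $k$ TRUE variables. An
algorithm is \emph{fixed-parameter} if it runs in time $f(k)n^{\gamma}$ with
$\gamma$ independent of $k$.

Graphs called $H$, and all numerical parameters not described as functions of
the instance size, are fixed as that size grows. Implied constants may depend on
them. Algorithms are randomized. A \emph{test} is an algorithm that accepts or
rejects, and its \emph{advantage} on two distributions is the absolute
difference of its acceptance probabilities. ``With high probability'' means with
probability $1-o(1)$.

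Real constants such as $\alpha$ and $\eta$ are taken to be polynomial-time
computable. For other reals, the results hold if algorithms are read as
non-uniform throughout. We ignore the errors from rounding coin biases, which
can be made smaller than any fixed power of $1/n$.

\subsection{A Random Model for WEIGHTED 2-SAT}

\begin{definition}
Let $H$ be a graph on $[k]$. The random graph $\G(H,n,p)$ has a \textbf{class}
of $n$ vertices, identified with $[n]$, for each $i\in[k]$. For every edge $ij$
of $H$, each pair between classes $i$ and $j$ is an edge independently with
probability $p$. There are no other edges.

The formula $\F(H,n,p)$ has a variable for each vertex. It has the clause
$\overline{x}\vee\overline{y}$ for each pair of distinct vertices in one class,
and for each non-adjacent pair in two classes that are adjacent in $H$.
\end{definition}

This is the direct encoding of a random binary constraint satisfaction problem,
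and $\G(H,n,p)$ is a case of the coloured random graph of \cite{LRR}. A
\emph{placement} $\varphi$ picks one vertex from each class, and $\varphi(H)$ is
the set of pairs $\varphi(i)\varphi(j)$ with $ij\in E(H)$. The placement is a
\emph{copy} of $H$ if all these pairs are edges. Solutions of the formula are
exactly the copies of $H$, so we work with the graph. To \emph{plant} a copy is
to add $\varphi(H)$ for a uniform placement $\varphi$. In $G(n,p)$ we use a
uniform injection $\varphi:[k]\to[n]$ instead.

\subsection{Sparse Parities as a Testing Problem}

\begin{definition}
For $\sigma\in[n]^a$, each call to the \textbf{$\sigma$-oracle} returns an
independent matrix $z\in\{0,1\}^{a\times n}$. It is drawn by choosing a noise
bit $\xi$, equal to $1$ with probability $\eta$, and then choosing $z$ uniformly
subject to $\sum_i z(i,\sigma_i)=\xi \bmod 2$. The \textbf{null oracle} returns
uniform matrices. A call costs $\Theta(n)$ time.
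\end{definition}

The next lemma is a standard search-to-decision argument.

\begin{lemma}\label{lem-search}
Consider a fixed finite list of tests running in time $T(n)\ge n$, and let
$\varepsilon=\varepsilon(n)\in(0,1]$. There is a learner running in time
$O(T(n)\,\varepsilon^{-2}n\log n)$ that solves $\PAR(a,\eta)$ at every size $n$
at which one of the tests has advantage at least $\varepsilon$ between the null
oracle and the $\sigma$-oracle with uniform $\sigma$.
\end{lemma}

\begin{proof}
Colour $[n]$ at random with $a$ colours. With probability $a!/a^a$, the set $S$
has one element $\sigma_i$ of each colour $i$. Assume this happens. Given an
example $x$ with label $y$, let $z(i,u)=x_u$ if $u$ has colour $i$, and let
$z(i,u)$ be a fresh bit otherwise. Then add $y$ to every entry of the first row.
This simulates the $\sigma$-oracle. Permuting the positions within each row, by
random permutations that stay fixed during one run of a test, makes $\sigma$
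uniform.

Fix $u\in[n]$ and first replace $x_u$ by a fresh bit in every example, keeping
the label. If $u\notin S$, the distribution does not change. If $u\in S$, the
label becomes independent of $x$, and we obtain the null oracle. With
$O(\varepsilon^{-2}\log n)$ runs per estimate, we estimate the acceptance
probability for every $u$, and for a simulated null oracle, to within
$\varepsilon/5$. For a test with advantage at least $\varepsilon$, this
identifies $S$.

Repeat with every test and a sufficiently large constant number of colourings.
A wrong candidate for $S$ predicts the label with probability $1/2$, whereas $S$
does so with probability $1-\eta$. A constant number of further examples
therefore selects $S$, with total error probability at most $1/3$.
\end{proof}

\section{A Reduction to Random Instances at the Threshold}

In this section $H=K_{a,b}$ with $a\ge2$, $p=n^{-\beta}$, and
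$g=\log_2(2-2\eta)\in(0,1)$. We write $P_j$ for the distribution of $\G(H,n,p)$
with $j$ independently planted copies. The classes on the two sides are
$X_1,\dots,X_a$ and $Y_1,\dots,Y_b$. The \emph{column} of a vertex in some $Y_j$
is the $a\times n$ matrix of its adjacencies to $X_1,\dots,X_a$.

\subsection{General Idea}

We build each column from about $\log_2(1/p)$ oracle matrices, putting an edge
where all of them vanish. Under the null oracle the edges are independent. Under
the $\sigma$-oracle, the probability of being adjacent to all of
$\sigma_1,\dots,\sigma_a$ rises from $p^a$ to about $p^{a-g}$. For $p$ slightly
below $n^{-1/a}$, a typical $a$-tuple has no common neighbour, while $\sigma$
has many.

This excess is much larger than that of one planted copy, so an algorithm that
may err need not react to it. We therefore use the oracle for only a small
fraction of the columns. The tuple $\sigma$ then gains $O(1)$ common neighbours,
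and every other effect of the oracle is statistically invisible.
Inclusion--exclusion isolates the case of one planted copy. Finally, Poisson
moments relate planted copies to the satisfiability of an unplanted instance.

Feige \cite{Fei} turned biased parities into large bicliques, though not in a
graph with independent edges. Columns of a planted biclique are treated as
samples in \cite{FGRVX}. Very unbalanced bicliques are also central to Lin's
worst-case W[1]-hardness proof \cite{Lin}.

\subsection{Details of the Procedure COLUMN}

Assume $0<\beta<1/(a-g)$. Put
$$
t=\lfloor\log_2(1/p)\rfloor,\qquad \Delta=p^a(2^{gt}-1).
$$
Then
\begin{equation}\label{eq-range}
n\Delta=\Theta(np^{a-g})\to\infty\qquad\text{and}\qquad np^{a-1}\to\infty .
\end{equation}
In particular, the probabilities in Algorithm~\ref{alg} are at most $1$ for
large $n$.

\begin{algorithm}
\caption{COLUMN}\label{alg}
\begin{algorithmic}[1]
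\REQUIRE A constant $\lambda\in(0,1]$ and an oracle
\ENSURE A matrix $w\in\{0,1\}^{a\times n}$
\STATE With probability $\lambda/(n\Delta)$, draw $z_1,\dots,z_t$ from the
oracle. Otherwise draw them uniformly.
\STATE For every $(i,u)$ with $z_1(i,u)=\dots=z_t(i,u)=0$, set $w(i,u)=1$
independently with probability $p2^t$.
\STATE Set all other entries of $w$ to $0$.
\end{algorithmic}
\end{algorithm}

An \emph{ideal column} for $\sigma$ is generated as follows. Each entry is $1$
independently with probability $p$. Then, with probability $\lambda/n$, the
column is \emph{marked} and all entries $(i,\sigma_i)$ are set to $1$.

\begin{lemma}\label{lem-column}
Under the null oracle, the entries of $w$ are independent and equal $1$ with
probability $p$. Under the $\sigma$-oracle, $O(n)$ independent outputs of COLUMN
are within total variation distance $o(1)$ of the same number of independent
ideal columns.
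\end{lemma}

\begin{proof}
The first claim is immediate. Under the $\sigma$-oracle, the entries outside
$\sigma$ have the null distribution and are independent of the $a$ entries on
$\sigma$. Let $\nu$ be the distribution of these $a$ entries, and let $\pi$ be
their null distribution.

Any $a-1$ of the bits $z(i,\sigma_i)$ are uniform, so $\nu$ and $\pi$ have the
same marginal on any $a-1$ coordinates. Hence $\nu(y)-\pi(y)$ changes sign, and
keeps its absolute value, when one coordinate of $y\in\{0,1\}^a$ is flipped. An
oracle matrix vanishes on all of $\sigma$ with probability $2^{g-a}$. Thus
$$
\nu(\mathbf 1)-\pi(\mathbf 1)=\frac{\lambda}{n\Delta}\,(p^a2^{gt}-p^a)
=\frac{\lambda}{n},
$$
and $|\nu(y)-\pi(y)|=\lambda/n$ for every $y$.

For an ideal column the corresponding distribution is
$\nu'=(1-\lambda/n)\pi+(\lambda/n)\delta_{\mathbf 1}$, where $\delta_{\mathbf1}$
is the point mass at the all-ones vector. For $y\ne\mathbf1$ and large $n$, we
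have $|\nu(y)-\nu'(y)|\le2/n$ and $\nu'(y)\ge p^{a-1}/2$. At $y=\mathbf1$ the
difference is $\lambda p^a/n$, and $\nu'(\mathbf1)\ge p^a$. By
(\ref{eq-range}),
$$
\sum_y\frac{(\nu(y)-\nu'(y))^2}{\nu'(y)}
=O\Big(\frac1{n^2p^{a-1}}\Big)=o(1/n).
$$
This sum bounds the relative entropy of $\nu$ with respect to $\nu'$. Relative
entropy adds over independent columns, and Pinsker's inequality completes the
proof.
\end{proof}

\subsection{Correctness and Running Time of the Reduction}

\begin{proposition}\label{prop-plant}
Let $0<\beta<1/(a-g)$, $\gamma\ge3$ and $0<\varepsilon\le1$, and let $b$ be
arbitrary. Suppose that for every large $n$, one of a fixed finite list of
$O(n^\gamma)$-time tests has advantage at least $\varepsilon$ between $P_0$ and
$P_1$. Then $\PAR(a,\eta)$ can be solved in time $O(n^{\gamma+2})$ for all large
$n$.
\end{proposition}

\begin{proof}
Put $\lambda=\varepsilon/(2b)$. For $I\subseteq[b]$, generate the columns in the
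classes $Y_j$, $j\in I$, by COLUMN, and generate all other columns as in $P_0$.
This takes time $O(n^3)$. Under the null oracle the result has distribution
$P_0$. Under the $\sigma$-oracle with uniform $\sigma$, by
Lemma~\ref{lem-column}, it is within $o(1)$ of the distribution $Q_I$ that uses
ideal columns in those classes.

Let $q=(1-\lambda/n)^n$ be the probability that a class of ideal columns has no
marked column. Note that $1-q\ge\lambda/2$. Let $Q^*$ be $Q_{[b]}$ conditioned
on every $Y_j$ having a marked column. By inclusion--exclusion,
$$
Q^*=(1-q)^{-b}\sum_{I\subseteq[b]}(-q)^{b-|I|}\,Q_I .
$$
The coefficients sum to $1$, and their absolute values sum to at most
$(4/\lambda)^b$.

Given that a class has a marked column, it has two or more with probability at
most $(\lambda^2/2)/(1-q)\le\lambda$. Given that every class has exactly one,
the graph has distribution $P_1$. So $Q^*$ is within $b\lambda=\varepsilon/2$ of
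$P_1$. A test with advantage at least $\varepsilon$ between $P_0$ and $P_1$
therefore has advantage at least $(\varepsilon/2)(\lambda/4)^b$ between $P_0$
and some $Q_I$. Apply Lemma~\ref{lem-search} to the finite list of all pairs of
a test and a set $I$.
\end{proof}

To pass to unplanted instances, we use the usual moment calculation for strictly
balanced graphs \cite{Bol}. We combine it with the observation, exploited by
Juels and Peinado \cite{JP}, that planting weights a graph by its number of
copies.

\begin{lemma}\label{lem-moments}
Let $\beta=1/a+1/b$, and let $Z$ be the number of copies of $H$ under $P_0$.
Write $(Z)_j=Z(Z-1)\cdots(Z-j+1)$. If $\A$ is the event that a given test
accepts, then for every fixed $j$,
$$
\E[(Z)_j\mathbf 1_{\A}]=P_j(\A)+o(1).
$$
\end{lemma}

\begin{proof}
We have $n^{v(H)}p^{e(H)}=1$. A subgraph $F\subseteq H$ with $a'$ and $b'$
vertices on the two sides satisfies
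$$
n^{v(F)}p^{e(F)}=n^{a'(1-b'/b)+b'(1-a'/a)}\,p^{e(F)-a'b'} .
$$
This tends to infinity unless $F$ has no vertices or $F=H$.

Count ordered $j$-tuples of distinct copies by adding one copy at a time. A copy
that meets the union of the earlier ones in a subgraph $F$ contributes a factor
$O(n^{-v(F)}p^{-e(F)})$ to the expectation. This factor is always $O(1)$. For
the first copy that meets an earlier one it is $o(1)$: the earlier copies are
disjoint and $H$ is connected, so $F\neq H$. Thus tuples that are not pairwise
disjoint contribute $o(1)$.

There are $(1+o(1))n^{jv(H)}$ tuples of disjoint placements. Each consists of
copies with probability $p^{je(H)}$, and conditioning on this event is the same
as adding their edges. Since $j$ independent placements are disjoint with high
probability, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-main}}]
Here $\beta=1/a+1/b\le(a+g)/a^2<1/(a-g)$. The Bonferroni inequalities give, for
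every $J\geq1$,
\begin{equation}\label{eq-bonf}
\Big|\mathbf 1_{\{Z=0\}}-\sum_{j<J}\frac{(-1)^j(Z)_j}{j!}\Big|
\le\frac{(Z)_J}{J!}.
\end{equation}
Applying Lemma~\ref{lem-moments} to the test that always accepts, we get
$P_0(Z=0)\to1/\ee$.

Let $\A$ be the event that the algorithm answers ``satisfiable'' in case 1, or
outputs a valid solution in case 2. Put
$$
D=P_0(\A)/\ee-P_0(\A\cap\{Z=0\}).
$$
In case 1, the probability of a correct answer is
\begin{align*}
P_0(\A)-2P_0(\A\cap\{Z=0\})+P_0(Z=0)
&=(1-2/\ee)P_0(\A)+1/\ee+2D+o(1)\\
&\le1-1/\ee+2D+o(1).
\end{align*}
In case 2, $D=P_0(\A)/\ee$. In both cases $D\ge\varepsilon/3$ for large $n$.

On the other hand, multiplying (\ref{eq-bonf}) by $\mathbf 1_\A$ and using
Lemma~\ref{lem-moments} gives
$$
D\le \ee\max_{j<J}|P_j(\A)-P_0(\A)|+2/J!+o(1).
$$
Fix $J$ with $2/J!<\varepsilon/6$. Then for every large $n$ there is some
$1\le j<J$ with
$$
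|P_j(\A)-P_{j-1}(\A)|\ge\varepsilon/(18J).
$$
The test that plants $j-1$ further copies and runs the algorithm has this
advantage between $P_0$ and $P_1$. Proposition~\ref{prop-plant}, applied to
these $J-1$ tests, proves the theorem.
\end{proof}

\section{Hardness Holds at Every Irrational Density Exponent}

Theorem~\ref{th-fixed} rests on the following reduction, which uses no hardness
assumption.

\begin{proposition}\label{prop-transfer}
For every irrational $\alpha\in(0,1)$ there are constants $\delta\in(0,1)$ and
$L>0$ with the following property. Let $\beta\in(0,1)$, and let $H$ satisfy
$\beta e(H)-v(H)>L$. Then there is a graph $H'$ with $v(H')<\alpha e(H')$ such
that, for all constants $c_0>0$ and $\gamma\ge3$, an $O(m^\gamma)$-time detector
for a planted copy in $\G(H',m,c_0m^{-\alpha})$ gives an
$O(n^{\gamma/\delta})$-time detector for a planted copy in
$\G(H,n,n^{-\beta})$.
\end{proposition}

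We replace each edge of $H$ by a path, and attach to every vertex a gadget that
limits the number of its possible images. Rooted graphs with finely tuned values
of $v-\alpha e$ go back to Shelah and Spencer \cite{SS}. Our gadgets must also
have copies that can be found in time independent of the gadget's size, up to a
constant factor.

\subsection{The Graph $H'$}

Put $s=\lfloor1/\alpha\rfloor+1$. The graph $H'$ has $s$ special vertices
$o_0,\dots,o_{s-1}$, called \emph{anchors}, which all gadgets share. Let $R$ be
the set of fractional parts of the numbers $j(1-\alpha)$, $j\ge1$. Since
$\alpha$ is irrational, $R$ is dense in $(0,1)$ and contains neither $0$ nor
$\alpha$.

\begin{definition}
Let $\omega\in R$ be the fractional part of $j(1-\alpha)$. An
\textbf{$\omega$-tail} is built in $j$ steps. Start with $x=0$ and with $o_0$ as
the \textbf{tip}. In each step:
\begin{enumerate}
\item if $x<\alpha$, join a new vertex to the tip, make it the tip, and replace
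$x$ by $x+1-\alpha$;
\item otherwise, join the tip to one of $o_1,\dots,o_{s-1}$ not yet adjacent to
it, and replace $x$ by $x-\alpha$.
\end{enumerate}
\end{definition}

Each step adds $1-\alpha$ to $x$ modulo $1$. So $0<x<1$ after every step, and
$x=\omega$ at the end. At most $s-1$ steps of the second kind occur in a row, so
there are enough anchors. The number of non-anchor vertices of the tail, minus
$\alpha$ times its number of edges, equals $\omega$.

Fix an integer $\ell>\alpha/(1-\alpha)$ and some $\delta\in R$ with
$\delta<\alpha/\ell$, and put $L=s/\delta$. These depend only on $\alpha$. Given
$H$ and $\beta$, use the density of $R$ to choose $\beta'\in(0,\beta)$ such that
$$
\beta'e(H)-v(H)>L\qquad\text{and}\qquad
\omega:=\alpha+\frac{\alpha-\delta\beta'}{\ell}\in R .
$$
This is possible because $\alpha<\omega<\alpha+\alpha/\ell<1$ for all
$\beta'\in(0,1)$.

For each vertex $i$ of $H$, the graph $H'$ has a $\delta$-tail with tip $t_i$.
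For each edge $ij$ of $H$ with $i<j$, it has a path
$t_i,w^{ij}_1,\dots,w^{ij}_\ell,t_j$, in which every inner vertex is the tip of
its own $\omega$-tail. Since $\ell\omega-(\ell+1)\alpha=-\delta\beta'$,
$$
v(H')-\alpha e(H')=s+\delta v(H)-\delta\beta'e(H)<0 .
$$
We call the edges $w^{ij}_\ell t_j$ the \emph{closing edges}. Let $H_0$ be $H'$
without them. Then
\begin{equation}\label{eq-count}
v(H_0)-s-\alpha e(H_0)=\delta v(H)+\ell(\omega-\alpha)e(H).
\end{equation}

\subsection{The Embedding Succeeds With High Probability}

Let $p=c_0m^{-\alpha}$. A placement is \emph{anchored} if it sends every anchor
to the first vertex of its class.

\begin{lemma}\label{lem-scaffold}
There are integers $m=\Theta(n^{1/\delta})$ and $f=\Theta(m^{\omega-\alpha})$
such that, with high probability, the following can be found in $\G(H_0,m,p)$ in
time $O(m^3)$:
\begin{enumerate}
\item for each vertex $i$ of $H$, a set $U_i$ of $n$ vertices in the class of
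$t_i$;
\item for each edge $ij$ with $i<j$, pairwise disjoint sets $W_{ij}(u)$,
$u\in U_i$, of $f^\ell$ vertices each, in the class of $w^{ij}_\ell$.
\end{enumerate}
Moreover, every choice of vertices $u_i\in U_i$ and $w_{ij}\in W_{ij}(u_i)$
extends to an anchored copy of $H_0$.
\end{lemma}

\begin{proof}
Let $U$ and $W$ be subsets of two adjacent classes whose connecting edges have
not been examined, and suppose $|U|p\to0$. Call $w\in W$ a \emph{child} of
$u\in U$ if $u$ is the only neighbour of $w$ in $U$. This has probability
$(1+o(1))p$, independently for different $w$. The Chernoff bound gives the
following with high probability. If $|U||W|p\ge m^{\Omega(1)}$, there are
$(1+o(1))|U||W|p$ children in total. If $|W|p\ge m^{\Omega(1)}$, every $u\in U$
has $(1+o(1))|W|p$ children.

Process each tail in the order of its construction, keeping a set $U$ of
candidates for the tip. Initially $U$ contains only the image of $o_0$. In a
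step of the first kind, replace $U$ by all its children in the next class. In a
step of the second kind, keep the members of $U$ adjacent to the image of the
anchor. Each step examines a new pair of classes, and steps of the first kind
occur only when $x<\alpha$. By induction, $|U|=\Theta(m^x)$ throughout with high
probability. Call the final set the \emph{pool} of the tip. Following parents
from any vertex of the pool gives an anchored copy of the tail.

Choose $m=\Theta(n^{1/\delta})$ so that, with high probability, the pool of each
$t_i$ has at least $n$ vertices. Let $U_i$ consist of the first $n$ of them. For
an edge $ij$, start with $U=U_i$. For $r=1,\dots,\ell$, replace each vertex of
$U$ by $f$ of its children in the pool $W$ of $w^{ij}_r$. Before each of these
steps,
$$
|U|\le nf^{\ell-1}=O(m^{\delta+(\ell-1)\alpha/\ell})=o(1/p)
\qquad\text{and}\qquad |W|p=\Theta(m^{\omega-\alpha}).
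$$
So there are enough children if the constant in $f$ is small. Let $W_{ij}(u)$ be
the set of final descendants of $u$. Following parents along the paths and the
tails gives the required copies of $H_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop-transfer}}]
Let $G_{\rm in}$ be the input, drawn from $\G(H,n,n^{-\beta})$ with or without a
planted copy. Sample $\G(H_0,m,p)$ and apply Lemma~\ref{lem-scaffold}. Reject if
the construction fails, which has probability $o(1)$. Identify $U_i$ with class
$i$ of $G_{\rm in}$.

It remains to generate the pairs that correspond to closing edges. For an edge
$ij$ with $i<j$, and for $u\in U_i$ and $u'\in U_j$, the \emph{block} of $uu'$
is the set of pairs $W_{ij}(u)\times\{u'\}$. Different blocks are disjoint. With
independent edges, a block would contain an edge with probability
$$
p_1=1-(1-p)^{f^\ell}=\Theta(m^{-\delta\beta'})=\Theta(n^{-\beta'}).
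$$
For large $n$ this exceeds $n^{-\beta}$. Add independent random edges to
$G_{\rm in}$ to raise its edge probability to $p_1$. If $uu'$ is now an edge,
sample its block with edge probability $p$, conditioned on containing an edge.
Otherwise leave the block empty. Sample the remaining pairs independently with
probability $p$. Finally, permute each class at random and run the detector for
$H'$. The total time is $O(m^\gamma)=O(n^{\gamma/\delta})$.

If $G_{\rm in}$ has no planted copy, all closing pairs are independent edges
with probability $p$. The graph is then within $o(1)$ of $\G(H',m,p)$, and we
accept with probability $o(1)$.

Suppose that $G_{\rm in}$ has a planted copy. As $f^\ell p\to0$, with high
probability an unconditioned block is empty, and a block conditioned to be
non-empty contains one uniformly placed edge. Up to total variation distance
$o(1)$, our graph before permutation is therefore produced as follows. Sample
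$G$ from $\G(H',m,p)$ and construct the sets of Lemma~\ref{lem-scaffold}. Choose
$u_i\in U_i$ and $w_{ij}\in W_{ij}(u_i)$ uniformly, and add the edges
$w_{ij}u_j$.

There are $M=n^{v(H)}f^{\ell e(H)}$ choices. Fix for each of them an anchored
copy $\varphi$ of $H_0$ that extends it. These copies are distinct, and the
resulting graph is $G\cup\varphi(H')$. Given $G$, an anchored placement
$\varphi$ is thus selected with probability at most $1/M$, and only if
$\varphi(H_0)\subseteq G$.

Let $\psi(G)$ be the probability that the detector rejects $G$ after the random
permutation. By symmetry, $\E\,\psi(G\cup\varphi(H'))$ has the same value
$\bar\psi$ for every fixed $\varphi$. This value is the rejection probability on
the planted distribution, so $\bar\psi=o(1)$. Conditioning on
$\varphi(H_0)\subseteq G$ does not change the distribution of
$G\cup\varphi(H')$. Hence we reject with probability at most
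$$
o(1)+\frac1M\sum_{\varphi\text{ anchored}}
\E\big[\mathbf 1_{\{\varphi(H_0)\subseteq G\}}\,\psi(G\cup\varphi(H'))\big]
=o(1)+\frac{m^{v(H_0)-s}\,p^{e(H_0)}}{M}\,\bar\psi .
$$
By (\ref{eq-count}) the last fraction is $O(1)$. So we reject with probability
$o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-fixed}}]
We may assume $\gamma\ge3$. A detector for a graph $H'$ in $G(N,N^{-\alpha})$
gives one for $\G(H',m,c_0m^{-\alpha})$, where $N=v(H')m$ and
$c_0=v(H')^{-\alpha}$. To see this, fill in independently all the pairs that
$\G$ does not sample, and permute the $N$ vertices at random. Thus either form
of the assumption supplies the detectors needed in
Proposition~\ref{prop-transfer}.

Let $v(H)<\beta e(H)$. For a large enough constant $r$, the disjoint union of
$r$ copies of $H$ meets the condition of that proposition. So this union has a
detector running in time $O(n^{\gamma'})$, where $\gamma'=\gamma/\delta$. Given
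one instance for $H$, choose $j\in[r]$ uniformly. Run the detector on $j-1$
fresh planted instances, followed by the given instance and $r-j$ fresh
unplanted instances. The differences telescope, and the advantage is
$(1-o(1))/r$. This proves part 1.

For part 2, fix any $a\ge2$ and $0<\eta<1/2$. Choose a rational $\beta$ with
$1/a<\beta<1/(a-g)$, and then $b$ with $a+b<\beta ab$. Part 1 and
Proposition~\ref{prop-plant} solve $\PAR(a,\eta)$ in time $O(n^{\gamma'+2})$.
This exponent depends on neither $a$ nor $\eta$.
\end{proof}

\section{Discussions}

Under Hypothesis~\ref{h-weak}, Theorem~\ref{th-main} gives a distribution of the
kind asked for in \cite{Gao}. Its random clauses are independent, nothing is
planted, and both answers occur with constant probability.
Theorem~\ref{th-fixed} shows, under the same hypothesis, that the tractability
of cliques at a fixed density \cite{FFH} does not extend to general patterns.

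Three cases remain open. First, Theorem~\ref{th-main} needs a very unbalanced
constraint graph. We do not obtain hardness with two-sided error for cliques or
for Gao's model; Appendix A treats only algorithms whose UNSAT answers are
always correct. Second, Theorem~\ref{th-fixed} leaves out rational $\alpha$,
where the values of $v-\alpha e$ are too widely spaced for our tails. Third, if
$\PAR(a,1/4)$ requires time $n^{\Omega(a)}$, then Theorem~\ref{th-main} with
$b=2a^2$ gives the lower bound $n^{\Omega(\sqrt k)}$ for weight $k=a+b$. It
would be interesting to reach $n^{\Omega(k)}$ for some other constraint graph.

\section{Appendix A -- Hard Instances in the Model $\F^{n,p}_{k,d}(d')$}

Fix $2\le d'<d$ and write $r=d'$. Call a $d$-clause \emph{admissible} if it has
at least $r$ negated literals, and let $A$ be the number of admissible clauses
on a fixed set of $d$ variables. In the model $\F^{n,p}_{k,d}(r)$ of \cite{Gao},
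each $d$-set of the $n$ variables independently receives, with probability $p$,
one uniformly chosen admissible clause. Put
$$
c_k=A\,(d-r)!\;k\Big/\binom kr .
$$
In this appendix, algorithms and tests may be non-uniform.

\begin{hypothesis}\label{h-strong}
There are $\kappa>0$ and $a_0$ such that, for all $a\ge a_0$ and all constants
$0<\eta<1/2$, no $O(n^{\kappa a})$-time algorithm solves $\PAR(a,\eta)$ for
infinitely many $n$.
\end{hypothesis}

\begin{theorem}\label{th-gao}
Let $L>1$ and $p=Lc_k\ln n/n^{d-r}$. With high probability, $\F^{n,p}_{k,d}(r)$
has no satisfying assignment of weight $k$. Under Hypothesis~\ref{h-strong}, for
every $\gamma$ there are infinitely many $k$ for which the following holds. Any
$O(n^\gamma)$-time algorithm that never reports UNSAT on an instance with such
an assignment reports UNSAT on $\F^{n,p}_{k,d}(r)$ with probability $o(1)$.
\end{theorem}

Appendix A of \cite{Gao} places the threshold for $p=c\ln n/n^{d-r}$ at
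$c=A(d-r)!$, and outlines an extension of its algorithm to this model. The first
assertion above shows that the threshold is lower when $k>r+1$. The second shows
that, under Hypothesis~\ref{h-strong}, the exponent of such an algorithm cannot
be independent of both $c$ and $k$. The case $d'=1$ is not affected.

\subsection{Hidden Blocks That Often Vanish}

One parity only doubles the probability that its bits all vanish. We first
amplify this effect, using a noisy tensor product of parity checks and a hybrid
argument.

\begin{definition}
Let $\mu$ be a distribution on $\{0,1\}^h$, and let $\sigma$ be an $h$-tuple of
distinct elements of $[N]$. The \textbf{$(\mu,\sigma)$-oracle} returns, at cost
$N$ per call, independent vectors in $\{0,1\}^N$. Their entries on $\sigma$ have
distribution $\mu$, and their other entries are independent and uniform. We call
$\mu$ \textbf{$\gamma$-hidden} if every $O(N^\gamma)$-time test has advantage
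$O(N^{-\gamma})$ between this oracle, with uniform $\sigma$, and the oracle that
returns uniform vectors.
\end{definition}

\begin{lemma}\label{lem-hidden}
Assume Hypothesis~\ref{h-strong}. For every integer $\gamma\ge1$ and every
$\rho\in(0,1)$, there is a $\gamma$-hidden distribution $\mu$ on some
$\{0,1\}^h$ with $\mu(\mathbf0)\ge2^{-\rho h}$.
\end{lemma}

\begin{proof}
Fix $0<\eta<1/2$ with $1-\eta\ge2^{-\rho/2}$, and an integer
$B\ge\max(2,a_0,5/\kappa)$. Let $j\ge1$ and $a=Bj$. Every $O(n^j)$-time test for
the oracles of Section 2.2 has advantage below $n^{-j}$ for large $n$.
Otherwise Lemma~\ref{lem-search} would solve $\PAR(a,\eta)$ in time
$O(n^{3j+2})$ for infinitely many $n$.

A \emph{generator} maps $u$ uniform bits, called the \emph{seed}, and $h-u$
independent noise bits of rate $\eta$ to $h$ output bits, and it maps zero to
zero. We identify it with its output distribution $\mu$. Define a generator
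$\mu^{(a)}$ as follows. Choose $a-1$ seeds uniformly. Let the last seed be their
sum modulo $2$ plus a vector of $u$ fresh noise bits. Run $\mu$ on each of the
$a$ seeds with fresh noise. This generator has $ah$ outputs, $(a-1)u$ seed bits
and $ah-(a-1)u$ noise bits.

We claim that if $\mu$ is $(j+1)$-hidden and $a=Bj$, then $\mu^{(a)}$ is
$j$-hidden. Let $n_0=\lfloor N/(2ah)\rfloor$. Choose $an_0$ disjoint random
$h$-tuples in $[N]$, called \emph{cells}, and arrange them in an $a\times n_0$
array. Choose one secret cell uniformly in each row. Consider four oracles, in
each of which all bits not mentioned are uniform:
\begin{enumerate}
\item All bits are uniform.
\item Each cell carries an independent sample of $\mu$.
\item The secret cells jointly carry $\mu^{(a)}$, and the other cells carry
independent samples of $\mu$.
\item The secret cells jointly carry $\mu^{(a)}$.
\end{enumerate}
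We pass from 1 to 2, and from 3 to 4, by changing one cell at a time. For each
change, a simulator places and fills all the other non-uniform cells itself.
They occupy at most $N/2$ positions. It puts an oracle of length
$\lfloor N/2\rfloor$ on random unoccupied positions, and fills the rest
uniformly. Since $\mu$ is $(j+1)$-hidden, each of these $O(N)$ changes
contributes advantage $O(N^{-j-1})$.

To compare 2 and 3, take the seeds of all cells from $u$ calls to an
$a\times n_0$ oracle of Section 2.2. The null oracle gives 2, and the
$\sigma$-oracle gives 3. This contributes $O(N^{-j})$, which proves the claim.

Start with a single uniform bit, which is $j$-hidden for all $j$. Apply the
claim for $j=J,J-1,\dots,\gamma$. The result is $\gamma$-hidden and satisfies
$$
\frac uh=\prod_{j=\gamma}^{J}\Big(1-\frac1{Bj}\Big).
$$
The harmonic series diverges, so this is at most $\rho/2$ for large $J$. Then
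$\mu(\mathbf0)\ge2^{-u}(1-\eta)^h\ge2^{-\rho h}$.
\end{proof}

\subsection{Planting a Clique Block by Block}

\begin{lemma}\label{lem-clique}
Assume Hypothesis~\ref{h-strong}, and let $L>1$ and an integer $\gamma>r$ be
given. For infinitely many $k$ the following holds, with $\alpha=Lk/\binom kr$
and any $q=n^{-\alpha+o(1)}$. There is a random $r$-uniform hypergraph on $[n]$
that contains a $k$-clique with high probability, and on which every
$O(n^\gamma)$-time test has advantage $o(1)$ against the hypergraph with
independent edges of probability $q$.
\end{lemma}

\begin{proof}
Put $\rho=1/(8Lr)$ and take a $2\gamma$-hidden $\mu$ on $\{0,1\}^h$ from
Lemma~\ref{lem-hidden}. We have $\alpha\binom k{r-1}\to Lr$ and
$\alpha k^{r-2}\to0$ as $k\to\infty$. So every large multiple $k$ of $h$
satisfies
\begin{equation}\label{eq-k}
\alpha\Big(\rho\binom k{r-1}+hk^{r-2}\Big)<\frac13
\qquad\text{and}\qquad \alpha\,2^hk^{r-2}<\frac14 .
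\end{equation}
Split $[n]$ into nearly equal parts $V_1,\dots,V_{k/h}$. Put
$N=\lfloor\sqrt n\rfloor$ and $t=\lfloor\log_2(1/q)\rfloor$. Start with
independent edges and $K=\emptyset$. Stage $i=1,\dots,k/h$ has three steps.
\begin{enumerate}
\item Let $T_i$ be the first $N$ vertices $v\in V_i$ for which $K\cup\{v\}$ is a
clique. Stop if there are fewer than $N$.
\item Call an $h$-tuple of distinct vertices of $T_i$ \emph{good} if its union
with $K$ is a clique. Stop if the fraction of good tuples is below $1/N$.
Otherwise choose a good tuple $\sigma^i$ uniformly and add it to $K$.
\item For each $(r-1)$-set $Y\subseteq\bigcup_{j>i}V_j$, draw $t$ vectors from
the $(\mu,\sigma^i)$-oracle on $T_i$. For every $v\in T_i$, overwrite the status
of $\{v\}\cup Y$. It is an edge exactly when all $t$ vectors vanish at $v$ and
an independent coin of bias $q2^t$ succeeds.
\end{enumerate}
Step 3 overwrites only sets that have not been examined or overwritten before.
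So if the process never stops, $K$ ends as a $k$-clique.

\medskip\noindent\emph{The process rarely stops.}
At the start of stage $i$, condition on the earlier choices and on all edges
inside $\bigcup_{j<i}V_j$. For a non-empty set $S\subseteq V_i$, let $E_S$ be
the event that all $r$-sets $S\cup Q$ with $Q\subseteq K$ are edges. These
events are independent, because the vectors drawn for a set $Y$ can affect only
the event with $S=Y\cap V_i$.

Consider the sets $S\cup Q$ in which $Q$ has exactly one vertex in the earliest
part that it meets. Varying that vertex splits them into independent groups of
$h$ sets. Each group is entirely present with probability
$\mu(\mathbf0)^t(q2^t)^h\ge2^{-h}q^{\rho h}$. Every other set $S\cup Q$ is
present independently with probability $q$. If $|S|=1$, there are at most
$\binom k{r-1}/h$ groups and at most $hk^{r-2}$ other sets. By (\ref{eq-k}),
$E_S$ then has probability at least $n^{-1/3}$, so step 1 succeeds with high
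probability.

If $|S|\ge2$, there are at most $k^{r-2}$ sets $Q$, so $E_S$ has probability
$\Omega(q^{k^{r-2}})$. Given $T_i$, each tuple is therefore good with the same
probability $\theta$, and $\theta\ge n^{-1/4}$ by (\ref{eq-k}). Disjoint tuples
are good independently, so the fraction of good tuples has variance
$O(\theta/N)$. By Chebyshev's inequality, it exceeds $\theta/2>1/N$ with high
probability.

\medskip\noindent\emph{No stage is noticed.}
Fix a test, and compare the hypergraphs after $i-1$ and $i$ stages. They
coincide if the process has stopped before step 3 of stage $i$. Otherwise fix
the earlier choices, the set $T_i$, and the status of all $r$-sets that this
step does not overwrite. This also fixes the good tuples. Running step 3 and
then the test gives a non-uniform oracle test with running time
$O(N^{2\gamma})$. Let $x_\sigma$ be its acceptance probability with the
$(\mu,\sigma)$-oracle, and $x_0$ that with the uniform oracle. The uniform
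oracle reproduces the distribution after $i-1$ stages. For uniform $\sigma$,
$$
\E(x_\sigma-x_0)^2=(\E x_\sigma^2-x_0^2)-2x_0(\E x_\sigma-x_0)
=O(N^{-2\gamma}).
$$
Indeed, up to sign, the two differences are the advantage of the test that
requires two independent runs to accept, and the advantage of one run. The bound
is uniform in the fixed data, since a non-uniform test may use the worst data at
each size. Good tuples have density at least $1/N$. By the Cauchy--Schwarz
inequality, the mean of $|x_\sigma-x_0|$ over good tuples is
$O(N^{1/2-\gamma})=o(1)$. Summing over the $k/h$ stages proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-gao}}]
Fix an assignment of weight $k$. There are $\binom kr\binom{n-k}{d-r}$ sets of
$d$ variables that contain exactly $r$ TRUE variables. Each independently
carries a falsified clause with probability $p/A$. So the assignment is
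satisfying with probability at most $n^{-Lk+o(1)}$, and a union bound proves the
first assertion.

For the second, we may assume that $\gamma>d$ is an integer. The model can be
sampled as follows. \emph{Propose} each admissible clause independently with
probability $p'$, where $1-(1-p')^A=p$. On each $d$-set that has a proposal,
keep one of its proposals uniformly. Call an $r$-set \emph{free} if it is not
the set of negated variables of any proposal. The $r$-sets are free
independently, each with probability
$$
q=(1-p')^{\binom{n-r}{d-r}}=n^{-\alpha+o(1)},\qquad \alpha=Lk\Big/\binom kr .
$$
Given an $r$-uniform hypergraph, we can sample the formula in time $O(n^\gamma)$
conditioned on the free sets being exactly its edges. If the edges are
independent with probability $q$, the result is $\F^{n,p}_{k,d}(r)$.

Apply this sampler instead to the hypergraph of Lemma~\ref{lem-clique}, and set
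exactly the variables of a $k$-clique to TRUE. A falsified clause has all its
negated variables in the clique. All $r$-subsets of the clique are free, so such
a clause has more than $r$ negated variables. Proposals of this kind are
independent of the hypergraph, and their expected number is
$O(n^{d-r-1}p')=o(1)$. Thus the formula has a satisfying assignment of weight
$k$ with high probability, and the algorithm reports UNSAT on it with
probability $o(1)$. By Lemma~\ref{lem-clique}, the same is true on
$\F^{n,p}_{k,d}(r)$.
\end{proof}

\end{document}
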